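# On the Cost of the Schulz Step in Fixed-Point Iterations for Discrete Algebraic Riccati Equations: A Two-Thirds Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Bai replaced one matrix inversion in the fixed-point iteration for the discrete algebraic Riccati equation by a single Schulz step. We ask how many additional iterations this can cost. Let the equation have order $n$, a positive definite constant term $Q$ and a positive definite solution $X_\star$, and put $\kappa=\lambda_1(Q^{-1}X_\star)$. Suppose that the exact iteration, started from $Q$, reaches relative accuracy $\epsilon$ in $N$ steps. We prove that in exact arithmetic the modified iteration needs at most $O(N^{2/3}\ln(3n\kappa)+\ln(1/\epsilon))$ further steps. The exponent $2/3$ cannot be lowered: there are equations with $N<n$ and $\kappa\le 2n^4$ that need $cn^{2/3}/\ln^2n$ further steps at a fixed accuracy. For the hyperpower step of any fixed order $p$, the sharp exponent is $2/(p+1)$. Smaller bounds hold when the iterates are diagonal and when $A^TQA\preceq Q$.

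*Mathematics subject classification:* 15A24, 15A42, 65F30.

*Key words:* Discrete algebraic Riccati equation, Fixed-point iteration, Schulz iteration, Eigenvalue bound, Majorization.

## 1. Introduction

Let $A$, $R\succeq0$ and $Q\succ0$ be real $n\times n$ matrices. Throughout, we suppose that the *discrete algebraic Riccati equation* (**DARE**)
$$X=A^T(X^{-1}+R)^{-1}A+Q \tag{1.1}$$
has a symmetric positive definite solution $X_\star$, as it does when $(A,R)$ is stabilizable. Komaroff [11] studied the fixed-point iteration
$$X_0=Q,\qquad Z_k=(X_k^{-1}+R)^{-1},\qquad X_{k+1}=A^TZ_kA+Q. \tag{1.2}$$
Dai and Bai [8] replaced its outer inversion by one Schulz step [14], which gives
$$\widehat X_{k+1}=A^TY_kA+Q,\qquad Y_{k+1}=Y_k\big(2I-(\widehat X_{k+1}^{-1}+R)Y_k\big),\qquad Y_0=Z_0. \tag{1.3}$$
This is the case $p=2$ of the scheme that uses the hyperpower update
$$Y_{k+1}=\sum_{i=0}^{p-1}\big(I-Y_k(\widehat X_{k+1}^{-1}+R)\big)^iY_k,\qquad p\ge2. \tag{1.4}$$
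Taking $s$ Schulz steps per iteration corresponds to $p=2^s$.

The device goes back to Zhan [17] for the equation $X+A^TX^{-1}A=Q$. Guo and Lancaster [9] refined it and estimated its asymptotic rate. For the DARE, [8] proves monotone convergence of (1.3), gives a local error estimate, and bounds the R-convergence factors of (1.2) and (1.3) by the same number. See [16] for a later inversion-free scheme and [13] for a survey of iterations for (1.1).

Asymptotic rates do not determine the number of steps. In Example 5.3 of [8], both convergence factors vanish. Yet (1.2) takes 100 and 1000 steps for $n=100$ and $n=1000$, whereas (1.3) takes 106 and 1011. This raises a question that, to our knowledge, has not been considered: *how far can the modified iteration fall behind the exact one?*

For $0<\epsilon<1$, let $N=N(\epsilon)$ be the least $k\ge1$ with $\|X_\star-X_k\|_2\le\epsilon\|X_\star\|_2$. Define $N_p=N_p(\epsilon)$ in the same way from the iterates $\widehat X_k$ of the scheme of order $p$. We call $N_p-N$ the *delay*, and write
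$$\kappa=\lambda_1(Q^{-1}X_\star),\qquad \ell=\ln(3n\kappa).$$
Our main result for (1.3) is that, in exact arithmetic,
$$0\le N_2-N\le C\big(\ell N^{2/3}+\ln(1/\epsilon)\big)$$
with an absolute constant $C$, and that the exponent $2/3$ is best possible. In particular, $N_2/N\to1$ along any family of problems for which $\ell^3+\ln(1/\epsilon)=o(N)$. No closeness to the solution and no bound on the closed-loop spectral radius is assumed.

The proof compares (1.4) with a Krasnosel'skiĭ–Mann iteration. The link between such iterations and sums of Bernoulli variables is due to Baillon and Bruck [3] and Cominetti, Soto and Vaisman [7]. Their residual bounds concern scalar averaging parameters. Here the averaging is done by a matrix that depends on the iterate, and we have to control its whole spectrum.

Section 2 compares the two iterations in the semidefinite order. Section 3 bounds the eigenvalues of the Schulz residuals and deduces the upper bound for the delay. Section 4 proves sharpness, Section 5 treats special cases, and Section 6 contains concluding remarks.

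## 2. Comparison of the Two Iterations

Eigenvalues are arranged in nonincreasing order, and $\langle U,V\rangle=\operatorname{tr}(UV)$ for symmetric $U,V$. The letters $C,c,c_1,\dots$ denote positive constants depending only on $p$. For $Y\succeq0$ put
$$\mathcal F(Y)=\big((A^TYA+Q)^{-1}+R\big)^{-1}.$$
With $Z_{-1}=0$ we have $Z_{k+1}=\mathcal F(Z_k)$, and $Y_\star=(X_\star^{-1}+R)^{-1}$ is a fixed point of $\mathcal F$. We abbreviate $F_k=\mathcal F(Y_k)$.

The first lemma is standard. Part (ii) is a form of the contraction property of Riccati maps [5, 12].

**Lemma 2.1.** (i) *The map $\mathcal F$ is monotone and concave.*

(ii) *If $0\prec Y\preceq Y'$, then $\lambda_i(\mathcal F(Y)^{-1}\mathcal F(Y'))\le\lambda_i(Y^{-1}Y')$ for all $i$.*

*Proof.* Part (i) follows from
$$v^T(X^{-1}+R)^{-1}v=\min_u\big\{(v+R^{1/2}u)^TX(v+R^{1/2}u)+u^Tu\big\}.$$
For (ii), let $t=\lambda_i(Y^{-1}Y')\ge1$. Then $Y'\preceq tY+E$ for some $E\succeq0$ of rank less than $i$. Inversion preserves the rank of a difference, so $\mathcal F(Y')\preceq\mathcal F(tY)+E'$ with $\operatorname{rank}E'<i$. Concavity and $\mathcal F(0)\succ0$ give $\mathcal F(tY)\preceq t\mathcal F(Y)$. The min-max principle completes the proof. □

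For $s\ge0$ define
$$h(s)=1-e^{-s},\qquad \varphi(s)=\ln\sum_{i=0}^{p-1}h(s)^i,\qquad \psi(s)=-\ln\big(1-h(s)^p\big).$$
The functions $\varphi$ and $\psi$ are nonnegative and increasing, and $\varphi(s)+\psi(s)=s$.

**Lemma 2.2.** *There are nonsingular matrices $L_k$ and symmetric matrices $\Xi_k\succeq0$ such that*
$$Y_k=L_kL_k^T,\qquad L_{k+1}=L_ke^{\varphi(\Xi_k)/2},\qquad F_k=L_ke^{\Xi_k}L_k^T=L_{k+1}e^{\psi(\Xi_k)}L_{k+1}^T. \tag{2.1}$$
*Moreover,*
$$Y_k\preceq Y_{k+1}\preceq F_k\preceq Z_{k+1}\preceq Y_\star\preceq\kappa Y_0. \tag{2.2}$$

*Proof.* We have $Y_0=\mathcal F(0)\preceq F_0$. Suppose that $Y_k=L_kL_k^T\preceq F_k$, and put $\Xi_k=\ln(L_k^{-1}F_kL_k^{-T})\succeq0$. Then $I-Y_kF_k^{-1}=L_kh(\Xi_k)L_k^{-1}$, so (1.4) reads $Y_{k+1}=L_ke^{\varphi(\Xi_k)}L_k^T$. This gives (2.1) and $Y_k\preceq Y_{k+1}\preceq F_k\preceq F_{k+1}$, and the induction continues.

The inequalities $F_k\preceq Z_{k+1}\preceq Y_\star$ follow from monotonicity. Finally, $X_\star^{-1}+R\succeq\kappa^{-1}(Q^{-1}+R)$ gives $Y_\star\preceq\kappa Y_0$. □

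Thus one congruence takes $F_k$, $Y_k$ and $Y_{k+1}$ to
$$I,\qquad \operatorname{diag}(1-h_i),\qquad \operatorname{diag}(1-h_i^p), \tag{2.3}$$
where the $h_i\in[0,1)$ are the eigenvalues of the *Schulz residual* $I-Y_kF_k^{-1}$. Let $\eta_k$ be the largest of them, and put
$$\mu_k=\sum_{j<k}\eta_j^{p-1}.$$
By (2.2), the matrices $\widehat X_k$ increase with $k$ and satisfy $\widehat X_k\preceq X_k\preceq X_\star$. Hence $N\le N_p$.

**Lemma 2.3.** *The number $N$ is finite. If $Y_k\succeq Z_N-(\epsilon/\kappa)Y_\star$, then $N_p\le k+1$.*

*Proof.* We have $Z_0\succeq\kappa^{-1}Y_\star+(1-\kappa^{-1})Z_{-1}$. Applying $\mathcal F$ repeatedly gives $Z_j\succeq\kappa^{-1}Y_\star+(1-\kappa^{-1})Z_{j-1}$. Hence
$$X_\star-X_{j+1}\preceq(1-\kappa^{-1})(X_\star-X_j),$$
and $N$ is finite. Under the hypothesis,
$$0\preceq X_\star-\widehat X_{k+1}=A^T(Y_\star-Y_k)A\preceq(1-\kappa^{-1})(X_\star-X_N)+(\epsilon/\kappa)X_\star .$$
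The right-hand side has norm at most $\epsilon\|X_\star\|_2$. □

The next theorem shows that the modified iteration dominates an exact iteration that occasionally skips a step.

**Theorem 2.1.** *Let $B_k$ be a sum of independent Bernoulli variables with means $\eta_0^{p-1},\dots,\eta_{k-1}^{p-1}$. Then*
$$Y_k\succeq\mathbb E\,Z_{k-B_k}. \tag{2.4}$$
*Consequently, $N_p\le N+d+1$ for every integer $d\ge0$ satisfying*
$$d\ln2\ge\mu_{N+d}+\ln(\kappa/\epsilon). \tag{2.5}$$

*Proof.* By (2.3), $Y_{k+1}\succeq\eta_k^{p-1}Y_k+(1-\eta_k^{p-1})F_k$. If (2.4) holds for $k$, then Lemma 2.1(i) gives $F_k\succeq\mathbb E\,Z_{k+1-B_k}$. This proves (2.4) by induction. Markov's inequality gives
$$\mathbb P(B_k\ge d)\le2^{-d}\,\mathbb E\,2^{B_k}\le2^{-d}e^{\mu_k}. \tag{2.6}$$
For $k=N+d$ this is at most $\epsilon/\kappa$, so Lemma 2.3 applies. □

Any upper bound for $\det X_\star$, such as those sought in [8], now yields a bound for the delay.

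**Corollary 2.1.** $\;N_p-N\le2+\frac32\log_2\det(Q^{-1}X_\star)+\log_2(\kappa/\epsilon)$.

*Proof.* By (2.3), $\log_2\det(Y_k^{-1}Y_{k+1})\ge\log_2(1+\eta_k)\ge\eta_k^{p-1}$. Hence $\mu_k\le\log_2\det(Y_0^{-1}Y_\star)$. Since $\det(I+RX_\star)\ge\det(I+RQ)$, this is at most $\log_2\det(Q^{-1}X_\star)$. Now use (2.5). □

The logarithm of the determinant can be as large as $n\ln\kappa$. The following bound does not involve $n$.

**Theorem 2.2.** *With $\nu=\ln(\kappa^2/\epsilon)$, it holds that $N_p\le2N+2\sqrt{N\nu}+2\nu+2$.*

*Proof.* Put $\Delta_j=Z_j-Z_{j-1}\succeq0$. Let $\xi_k$ be binomial with parameters $k$ and $1/2$, and define
$$a_{k,j}=\big[1+(\kappa-1)\mathbb P(\xi_k\le j)\big]^{-1},\qquad j\ge-1.$$
These numbers are nonincreasing in $j$, and $a_{k,-1}=1$. For $j\ge0$, the number $a_{k+1,j}$ is the harmonic mean of $a_{k,j}$ and $a_{k,j-1}$. We claim that
$$Y_k\succeq\sum_{j=0}^Na_{k,j}\Delta_j. \tag{2.7}$$
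For $k=0$ this follows from (2.2). The right-hand side is a convex combination of $Z_{-1},\dots,Z_N$. By Lemma 2.1(i), (2.7) therefore implies $F_k\succeq\sum_{j=0}^Na_{k,j-1}\Delta_j$.

Since $1-h^p\ge2(1-h)/(2-h)$ on $[0,1)$, (2.3) gives $Y_{k+1}\succeq2(Y_k^{-1}+F_k^{-1})^{-1}$. The variational formula for parallel sums [1] then yields
$$x^TY_{k+1}x\ge2\min_y\{y^TY_ky+(x-y)^TF_k(x-y)\}\ge\sum_{j=0}^Na_{k+1,j}\,x^T\Delta_jx .$$
This proves (2.7). It follows that $Y_k\succeq a_{k,N}Z_N\succeq Z_N-\kappa\,\mathbb P(\xi_k\le N)Y_\star$. For $k=\lceil2N+2\sqrt{N\nu}+2\nu\rceil$, Hoeffding's inequality [10] gives
$$\mathbb P(\xi_k\le N)\le e^{-(k-2N)^2/(2k)}\le e^{-\nu}.$$
Lemma 2.3 completes the proof. □

## 3. Eigenvalue Bounds for the Residuals

In view of Theorem 2.1, we need to know how fast $\eta_k$ decays. We use two classical inequalities, the second being the majorization form of the Golden–Thompson inequality.

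**Lemma 3.1.** ([2, 4, 15]) *For symmetric $U,V$ and $1\le r\le n$,*
$$\langle U,V\rangle\le\sum_{i=1}^n\lambda_i(U)\lambda_i(V),\qquad \sum_{i=1}^r\lambda_i(U+V)\le\sum_{i=1}^r\ln\lambda_i(e^Ue^V).$$

By (2.1), $F_k^{-1}F_{k+1}$ is similar to $e^{-\psi(\Xi_k)}e^{\Xi_{k+1}}$, and $Y_k^{-1}Y_{k+1}$ is similar to $e^{\varphi(\Xi_k)}$. Lemmas 3.1 and 2.1(ii) therefore give
$$\sum_{i=1}^r\lambda_i\big(\Xi_{k+1}-\psi(\Xi_k)\big)\le\sum_{i=1}^r\varphi(\lambda_i(\Xi_k)),\qquad r=1,\dots,n. \tag{3.1}$$
The case $r=1$ shows that $s_k:=\lambda_1(\Xi_k)$ is nonincreasing. Also $\eta_k\le s_k\le\ln\kappa$.

Fix a level $0<\tau\le1$ and put
$$g(s)=\max\{s-\tau,0\},\qquad \omega=h(\tau)^{p-1},\qquad G_k=g(\Xi_k).$$
When $G_k\ne0$, let $U_k=G_k/\|G_k\|_F$. We show first that $G_k$ shrinks whenever its direction changes, and then that its direction has to change.

**Lemma 3.2.** *If $G_k$ and $G_{k+1}$ are nonzero, then*
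$$\|G_{k+1}\|_F\le\Big(1-\frac\omega2\|U_{k+1}-U_k\|_F^2\Big)\|G_k\|_F .$$

*Proof.* Let $P\succeq0$ and $t_i=\lambda_i(\Xi_k)$. Lemma 3.1, (3.1) and summation by parts give
$$\langle P,\Xi_{k+1}-\psi(\Xi_k)\rangle\le\sum_i\lambda_i(P)\varphi(t_i).$$
Since $\psi'=ph^{p-1}/(1+h+\dots+h^{p-1})\ge h^{p-1}$, the function $\psi-\omega g$ is nondecreasing. Hence
$$\langle P,\psi(\Xi_k)-\omega G_k\rangle\le\sum_i\lambda_i(P)\big(\psi(t_i)-\omega g(t_i)\big).$$
Adding these inequalities and subtracting $\tau\operatorname{tr}P$, we obtain
$$\langle P,\Xi_{k+1}-\tau I-\omega G_k\rangle\le(1-\omega)\sum_i\lambda_i(P)g(t_i)\le(1-\omega)\|P\|_F\|G_k\|_F .$$
The choice $P=U_{k+1}$ gives $\|G_{k+1}\|_F\le(1-\omega+\omega\langle U_k,U_{k+1}\rangle)\|G_k\|_F$, which is the assertion. □

The next proof uses the monotonicity of the double-bracket flow [6].

**Lemma 3.3.** *Let $T>4\ln\kappa/\varphi(\tau)$ be an integer, and suppose that $G_k,\dots,G_{k+T}$ are nonzero. Then*
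$$\sum_{j=k}^{k+T-1}\|U_{j+1}-U_j\|_F\ge\frac12 .$$

*Proof.* Write $\Phi_j=\varphi(\Xi_j)$ and $U_k=O\operatorname{diag}(u_1,\dots,u_n)O^T$, where $O$ is orthogonal and $u_1\ge\dots\ge u_n\ge u_{n+1}:=0$. Define a continuous path $W(t)$ by
$$W(k)=O,\qquad W'=\tfrac12\Phi_jW\quad\text{on }[j,j+1].$$
By (2.1) and (2.2),
$$W(k+T)^TW(k+T)=O^TL_k^{-1}Y_{k+T}L_k^{-T}O\preceq\kappa I.$$
Let $W_r$ consist of the first $r$ columns of $W$, and let $P_r(t)$ be the orthogonal projector onto its range. On $[j,j+1]$,
$$\frac{d}{dt}\ln\det(W_r^TW_r)=\langle P_r,\Phi_j\rangle,\qquad P_r'=\tfrac12(\Phi_jP_r+P_r\Phi_j)-P_r\Phi_jP_r .$$
The first identity shows that $\int_k^{k+T}\langle P_r,\Phi_{\lfloor t\rfloor}\rangle\,dt\le r\ln\kappa$. In an orthonormal eigenbasis of $\Xi_j$, with eigenvalues $t_a$, the second gives
$$\frac d{dt}\langle P_r,G_j\rangle=\frac12\sum_{a,b}\big(g(t_a)-g(t_b)\big)\big(\varphi(t_a)-\varphi(t_b)\big)(P_r)_{ab}^2\ge0 .$$

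Put $V(t)=\sum_r(u_r-u_{r+1})P_r(t)$. The projectors are nested, so $V^2=\sum_r(u_r^2-u_{r+1}^2)P_r$ and $\|V\|_F=1$. Therefore
$$\int_k^{k+T}\langle V^2,\Phi_{\lfloor t\rfloor}\rangle\,dt\le\ln\kappa. \tag{3.2}$$
The quantity $\langle V(t),U_{\lfloor t\rfloor}\rangle$ equals $1$ at $t=k$ and is nondecreasing between integers. At $t=j+1$ it drops by at most $\|U_{j+1}-U_j\|_F$. If the assertion failed, it would stay above $1/2$.

Let $\Pi_j$ be the orthogonal projector onto the range of $G_j$. Then $\Phi_j\succeq\varphi(\tau)\Pi_j$, and on $[j,j+1)$ we would have
$$\langle V^2,\Phi_j\rangle\ge\varphi(\tau)\|\Pi_jV\|_F^2\ge\varphi(\tau)\langle V,U_j\rangle^2\ge\varphi(\tau)/4 .$$
This contradicts (3.2). □

**Theorem 3.1.** *Let $\alpha=2/(p+1)$. For all $k\ge0$,*
$$\eta_k\le C\Big(\frac{\ell^3}{k+1}\Big)^{1/(p+1)},\qquad \mu_k\le C\ell^{3(1-\alpha)}k^\alpha. \tag{3.3}$$

*Proof.* For $0<\tau\le1$ we have $h(\tau)\ge\tau/2$ and $\varphi(\tau)\ge\tau/3$. We may thus take $T=\lfloor12\ell/\tau\rfloor+1\le13\ell/\tau$ in Lemma 3.3. Together with Lemma 3.2 and the Cauchy–Schwarz inequality, it gives
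$$\|G_{k+T}\|_F\le e^{-\omega/(8T)}\|G_k\|_F .$$
This also holds if one of $G_k,\dots,G_{k+T}$ vanishes, because $s_j$ is nonincreasing. Applying it $\lceil8T\ell/\omega\rceil$ times, we find that
$$\|G_k\|_F\le e^\ell\tau/2\quad\Longrightarrow\quad s_{k'}\le3\tau/2\quad\text{for all }k'\ge k+C\ell^3\tau^{-p-1}.$$

Use this successively with $\tau_i=(3/4)^i$. For $\tau_0=1$, the hypothesis holds at $k=0$, since $\|G_0\|_F\le\sqrt n\ln\kappa\le e^\ell/2$. Once $s_k\le3\tau_i/2=2\tau_{i+1}$, it holds at level $\tau_{i+1}$, since then $\|G_k\|_F\le\sqrt n\,\tau_{i+1}$.

Summing a geometric series, we obtain $s_k\le3\tau_i/2$ for $k\ge C\ell^3\tau_i^{-p-1}$. With $\eta_k\le\min\{1,s_k\}$, this proves the first bound. The second follows by summation. □

We can now state the main upper bound.

**Theorem 3.2.** *For every DARE (1.1) with $Q\succ0$, $R\succeq0$ and a positive definite solution, and every $0<\epsilon<1$,*
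$$0\le N_p-N\le C\Big(\ell^{3(p-1)/(p+1)}N^{2/(p+1)}+\ln(1/\epsilon)\Big).$$

*Proof.* Let $\Gamma=\ell^{3(1-\alpha)}N^\alpha$. Since $1-\alpha\ge1/3$, we have $\Gamma\ge\ell\ge\max\{1,\ln\kappa\}$.

If $N\le\ell^3$, then $N\le\Gamma$, and Theorem 2.2 gives the result. If $N>\ell^3$, then $\ell^3\le\Gamma$, and (3.3) with Young's inequality gives
$$\mu_{N+d}\le C\ell^{3(1-\alpha)}(N^\alpha+d^\alpha)\le C'\Gamma+d/4 .$$
So (2.5) holds for some $d=O(\Gamma+\ln(1/\epsilon))$. □

## 4. The Sharpness of the Exponent

We use the shift matrix of [8, Example 5.3] with a different constant term.

**Lemma 4.1.** *Let $q\ge p$ be an integer and $\theta=q/\binom qp\le p^pq^{1-p}$. Then*
$$(1-h^p)^{-q}\le\theta(1-h)^{-q}+1-\theta,\qquad 0\le h<1.$$

*Proof.* Put $z=(1-h^p)^{-q}\ge1$. Then $z-1\le zqh^p$, whereas
$$(1-h)^{-q}-1\ge z\big((1+h)^q-1\big)\ge z\tbinom qph^p. \qquad\square$$

**Theorem 4.1.** *For each $p\ge2$ there are $c,\epsilon_0>0$ with the following property. For all sufficiently large $n$, there is a DARE (1.1) of order $n$ with $R=0$, $Q\succ0$ and $\kappa\le2n^4$ such that*
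$$N(\epsilon)\le n-1,\qquad N_p(\epsilon)\ge n+c\,\frac{n^{2/(p+1)}}{(\ln n)^{2p-2}}\qquad\text{for all }0<\epsilon\le\epsilon_0 .$$

*Proof.* Let $S$ be the shift with $Se_i=e_{i+1}$ and $Se_n=0$. Put
$$w=\lceil n^{1/(p+1)}\ln^2n\rceil,\qquad m=\lceil n^{1/p}\ln n\rceil,\qquad \delta=n^{-4},\qquad K=\lfloor n/2\rfloor .$$
Let $b_i=\min\{i,w-i\}/w^2$ for $i\le w$, and $b_i=0$ otherwise. The equation is given by
$$A=S^T,\qquad R=0,\qquad Q=\delta I+bb^T+e_me_m^T .$$
The idea is that $bb^T$ launches a smooth pulse in the residual. The pulse stays almost of rank one, and each step holds back a fraction of order $w^{1-p}$ of it.

Asymptotic notation refers to $n\to\infty$. We have $w=o(m)$ and
$$\sum_ib_i\le\tfrac14,\qquad \|b\|_2^2\asymp w^{-1},\qquad \|(I-S)b\|_2^2\le w^{-3}.$$
Here $Z_k=X_k=\sum_{j\le k}S^jQ(S^j)^T$ and $\widehat X_{k+1}=F_k=SY_kS^T+Q$. Thus $X_{n-1}=X_\star$. The sum $\sum_jS^jbb^T(S^j)^T$ is the Gram matrix of a Toeplitz matrix of norm at most $1/4$, so $X_\star\preceq2I$ and $\kappa\le2n^4$. By (3.3),
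$$\mu_{2m}=o(w). \tag{4.1}$$

*Step 1. The diagonal part.* Put $n_k=w+k+1$. By induction, for $k\le K+1$, the matrix $Y_k$ is the direct sum of a leading block of order $n_k-1$ and a diagonal matrix. The same holds for $F_k$ with a block of order $n_k$.

Write $y_{k,i}=(Y_k)_{ii}$, and take $q=\lceil(n/\ln n)^{1/p}\rceil$ in Lemma 4.1. For $i>n_k$ we have $(F_k)_{ii}\ge y_{k,i-1}$, and hence
$$y_{k+1,i}^{-q}\le\theta y_{k,i}^{-q}+(1-\theta)y_{k,i-1}^{-q}.$$
Since $y_{0,i}\ge\delta$ and $y_{k,m}\ge1$, induction on $k$ gives
$$y_{k,i}^{-q}\le1+\delta^{-q}(1+\theta)^k2^{i-m-k}\qquad\text{for }i\ge\max\{m,n_k\}.$$
The quantities $q\ln n$, $n\theta$ and $w$ are all $o(m)$. Therefore
$$y_{k,i}\ge1-\delta\qquad\text{if }i\in\{n_k,n_k+1\}\text{ and }i\ge m. \tag{4.2}$$

We draw two consequences. First, for $i=n_k+1$, the entry $(F_k)_{ii}\le(X_{k+1})_{ii}$ is at most $n\delta$ if $i<m$, and at most $1+n\delta$ otherwise. So for this $i$,
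$$0\le\gamma_k:=(F_k-Y_{k+1})_{ii}\le2n^{-3}. \tag{4.3}$$

Second, let $J_k$ be the projector onto the coordinates $m\le i\le n_k$. Then $Y_k\succeq J_k/2$. This follows by induction from $J_0=0$, $Y_{k+1}\succeq Y_k$, (4.2) and the block structure. Since also $Y_k\succeq\delta I$, we get $Y_k\succeq J_k/4+\delta I/2$. Let $J$ be the projector onto the first $m$ coordinates. Every $E\succeq0$ supported on the first $n_k$ coordinates then satisfies
$$\operatorname{tr}(Y_k^{-1}E)\le4\operatorname{tr}E+2\delta^{-1}\operatorname{tr}(JE). \tag{4.4}$$

*Step 2. The pulse.* Let $D_k$ and $D_k'$ be the leading blocks of order $n_k$ of $F_k-Y_k$ and $F_k-Y_{k+1}$, padded with zeros. Then $0\preceq D_k'\preceq\eta_k^{p-1}D_k$. From $F_{k+1}-F_k=S(Y_{k+1}-Y_k)S^T$ we obtain
$$D_{k+1}=D_k'+S(D_k-D_k')S^T+\gamma_kee^T,\qquad e=e_{n_{k+1}}. \tag{4.5}$$
Put $x_k=S^{k+1}b$. Then $D_0-x_0x_0^T$ is positive semidefinite with trace $w\delta$.

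Define $\mathcal E(D)=\operatorname{tr}((I-S)D(I-S)^T)$. On matrices supported on the first $n-2$ coordinates, the map $D\mapsto SDS^T$ preserves both the trace and $\mathcal E$. Hence, for $k\le K$,
$$\operatorname{tr}D_k=\|b\|_2^2+O(n^{-2})\asymp w^{-1},\qquad \mathcal E(D_k)\le2w^{-3}. \tag{4.6}$$

Next, $J(X_\star-X_j)=0$ for $j\ge m$. For $2m\le k\le K$, it follows from (2.4), (2.6) and (4.1) that
$$\operatorname{tr}(JD_k)\le\operatorname{tr}\big(J(X_\star-Y_{2m})\big)\le2m\,\mathbb P(B_{2m}\ge m)\le\delta^2. \tag{4.7}$$
Note that $\|J(I-S)z\|_2\le2\|Jz\|_2$ for all $z$. In the same range of $k$, (4.4) therefore gives
$$\operatorname{tr}(Y_k^{-1}D_k)=O(w^{-1}),\qquad \operatorname{tr}\big(Y_{k+1}^{-1}(I-S)D_k(I-S)^T\big)=O(w^{-3}). \tag{4.8}$$

*Step 3. The pulse stays almost of rank one.* Diagonalize the leading blocks as in (2.3). The block of $F_k$ is then $\sum_iz_iz_i^T$, and
$$D_k=\sum_ih_iz_iz_i^T,\qquad D_k'=\sum_ih_i^pz_iz_i^T,\qquad h_1\ge h_2\ge\dots\ge0,\qquad \|z_i\|_2^2\le2 .$$
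For $2m\le k\le K$, (4.8) gives $h_1=O(w^{-1})$. We claim that, uniformly in this range,
$$\zeta_k:=-\sum_{i\ge2}\ln(1-h_i)=o(w^{-1}). \tag{4.9}$$

For a subspace $\mathcal V$, let $f_{\mathcal V}(U)$ be the logarithm of the determinant of the compression of $U$ to $\mathcal V$. If $\mathcal V$ is a hyperplane in the span of $e_1,\dots,e_{n_k}$, Cauchy interlacing gives
$$\zeta_k\le f_{\mathcal V}(F_k)-f_{\mathcal V}(Y_k). \tag{4.10}$$
For $U\succ0$ and $E\succeq0$, the inequality $V(V^TUV)^{-1}V^T\preceq U^{-1}$, valid for any $V$ of full column rank, gives
$$f_{\mathcal V}(U+E)-f_{\mathcal V}(U)\le\ln\det(I+U^{-1}E)\le\operatorname{tr}(U^{-1}E). \tag{4.11}$$

Consider first $k=2m$. Write $D_j'-SD_j'S^T=(I-S)D_j'+SD_j'(I-S)^T$. Its trace norm $\|\cdot\|_*$ is at most
$$2\sqrt{\mathcal E(D_j')\operatorname{tr}D_j'}=O(\eta_j^{p-1}w^{-2}).$$
So (4.5) and (4.1) give
$$\|D_{2m}-x_{2m}x_{2m}^T\|_*=O(\mu_{2m}w^{-2}+n^{-2})=o(w^{-1}).$$
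Let $\Pi$ be the orthogonal projector onto $x_{2m}^\perp$, and note that $J\Pi=J$. Apply (4.10) to the hyperplane orthogonal to $x_{2m}$. With (4.11), (4.4) and (4.7), we get
$$\zeta_{2m}\le\operatorname{tr}(Y_{2m}^{-1}\Pi D_{2m}\Pi)\le4\|D_{2m}-x_{2m}x_{2m}^T\|_*+2\delta=o(w^{-1}).$$

Now let $2m\le k<K$, and let $\mathcal V$ be the hyperplane orthogonal to $Sz_1$ in the span of $e_1,\dots,e_{n_{k+1}}$. As quadratic forms on $\mathcal V$,
$$F_{k+1}=F_k+SE_1S^T,\qquad F_k=Y_{k+1}+E_2+E_3,$$
where
$$E_1=\sum_{i\ge2}(h_i-h_i^p)z_iz_i^T,\qquad E_2=\sum_{i\ge2}h_i^pz_iz_i^T,\qquad E_3=h_1^p(I-S)z_1z_1^T(I-S)^T+\gamma_kee^T .$$
Since $F_k\succeq SY_kS^T$, we have $S^TF_k^{-1}S\preceq Y_k^{-1}$. By (4.11),
$$f_{\mathcal V}(F_{k+1})-f_{\mathcal V}(F_k)\le\ln\det(I+Y_k^{-1}E_1)=\sum_{i\ge2}\ln\frac{1-h_i^p}{1-h_i},$$
$$f_{\mathcal V}(F_k)-f_{\mathcal V}(Y_{k+1})\le-\sum_{i\ge2}\ln(1-h_i^p)+\operatorname{tr}(Y_{k+1}^{-1}E_3).$$
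Moreover, $E_3\preceq h_1^{p-1}(I-S)D_k(I-S)^T+\gamma_kee^T$. Adding the two inequalities and using (4.10), (4.8), (4.4) and (4.3), we obtain
$$\zeta_{k+1}\le\zeta_k+O(w^{-p-2}+n^{-3}).$$
As $n=o(w^{p+1})$, this proves (4.9).

It follows that $\sum_{i\ge2}h_i\|z_i\|_2^2\le2\zeta_k=o(w^{-1})$. By (4.6), $h_1\|z_1\|_2^2\asymp w^{-1}$, and so $h_1\asymp w^{-1}$. Thus, for $2m\le k\le K$,
$$\operatorname{tr}D_k'\ge cw^{-p},\qquad D_k'\preceq Cw^{1-p}D_k. \tag{4.12}$$

*Step 4. The pulse falls behind.* Put $\Lambda=nw^{1-p}$, so that $w=o(\Lambda)$. Define the moments
$$M_j(k)=\sum_{i\le n_k}(n_k-i)^j(D_k)_{ii},\qquad j=0,1,2 .$$
By (4.1) and (4.12), we have $D_k'\preceq\beta_kD_k$ for numbers $\beta_k$ with $\sum_{k<K}\beta_k=O(\Lambda)$. The recursion (4.5) gives
$$M_1(k+1)=M_1(k)+\operatorname{tr}D_k',\qquad M_2(k+1)\le M_2(k)+\beta_k\big(2M_1(k)+M_0(k)\big).$$
Here $M_0\asymp w^{-1}$, $M_1(0)=O(1)$ and $M_2(0)=O(w)$. With (4.12), it follows that
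$$M_1(K)\asymp\Lambda/w,\qquad M_2(K)=O(\Lambda^2/w).$$
Let $d=\lfloor M_1(K)/(2M_0(K))\rfloor\asymp\Lambda$ and $i_0=n_K-d$. The indices $i\le i_0$ contribute at least half of $M_1(K)$. By the Cauchy–Schwarz inequality,
$$\sum_{i\le i_0}(D_K)_{ii}\ge\frac{M_1(K)^2}{4M_2(K)}\ge\frac{c_1}{w}. \tag{4.13}$$

*Step 5. The error.* The matrix $E=X_\star-Y_K$ satisfies $E-SES^T=F_K-Y_K\succeq D_K$. Hence $E\succeq\sum_{j\ge0}S^jD_K(S^j)^T$. Let
$$r=\lfloor w\sqrt{c_1/8}\rfloor,\qquad \bar S=\frac1r\sum_{j=0}^{r-1}S^j,\qquad v=\bar S^Te_{i_0},$$
and let $P$ be the projector onto the first $i_0$ coordinates. Then $Pv=v$ and $\|v\|_2^2\le1/r$. By (4.13) and (4.6),
$$\sqrt{v^TEv}\ge\|P\bar SD_K^{1/2}\|_F\ge\|PD_K^{1/2}\|_F-r\sqrt{\mathcal E(D_K)}\ge\tfrac12\sqrt{c_1/w}.$$
Thus $v^TEv\ge c_2\|v\|_2^2$.

Since $Y_k\preceq\widehat X_k$ for $k\ge1$, induction gives $X_\star-\widehat X_{K+t}\succeq S^tE(S^t)^T$ for $t\ge1$. Take $t=n-i_0$, so that $(S^t)^TS^tv=v$ and $K+t=n+d-w-1$. Testing with $S^tv$ yields
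$$\|X_\star-\widehat X_{n+d-w-1}\|_2\ge c_2\ge\tfrac12c_2\|X_\star\|_2 .$$
The errors are nonincreasing, so $N_p(\epsilon)\ge n+d-w$ whenever $\epsilon<c_2/2$. Finally, $d-w\asymp\Lambda\asymp n^{2/(p+1)}(\ln n)^{2-2p}$. □

In this family $\ell=O(\ln n)$. The exponent of $N$ in Theorem 3.2 therefore cannot be lowered, even at the price of a higher power of $\ell$. The choice $R=0$ is only a convenience. For fixed $n$ and $\epsilon$, continuity gives the same bounds for every $R\succeq0$ of sufficiently small norm.

## 5. Special Cases and Examples

The exponent $2/(p+1)$ is not attained by diagonal iterates.

**Theorem 5.1.** *Suppose that $Q$ and $R$ are diagonal and that each row of $A$ has at most one nonzero entry. Then, with $\ell_0=1+\ln\kappa$,*
$$N_p-N\le C\big(N^{1/p}\ell_0^{1-1/p}+\ell_0+\ln(1/\epsilon)\big).$$

*Proof.* All iterates are diagonal. Take $q=q_0+\lceil(N/\ell_0)^{1/p}\rceil$, where $q_0\ge p$ depends only on $p$ and ensures $\theta\le1/4$ in Lemma 4.1. That lemma bounds each diagonal entry of $Y_{k+1}$ from below by the mean $(\theta y^{-q}+(1-\theta)f^{-q})^{-1/q}$ of the corresponding entries $y$ of $Y_k$ and $f$ of $F_k$.

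This mean is monotone, concave and homogeneous, and hence superadditive. The proof of (2.7) therefore applies with
$$a_{k,j}=\big[1+(\kappa^q-1)\mathbb P(\xi_k\le j)\big]^{-1/q},$$
where $\xi_k$ is now binomial with parameters $k$ and $1-\theta$. As in (2.6), we obtain $1-a_{N+d,N}\le\kappa^q2^{-d}e^{\theta(N+d)}$. This is at most $\epsilon/\kappa$ for some $d=O(\theta N+q\ell_0+\ln(1/\epsilon))$, and Lemma 2.3 gives the result. □

**Theorem 5.2.** *If $A^TQA\preceq Q$, then $N_2-N\le C\ln(2N\kappa/\epsilon)$.*

*Proof.* By induction $X_k\preceq(k+1)Q$, and so $F_k\preceq Z_{k+1}\preceq(k+2)\mathcal F(0)$. In particular, $\eta_0\le1/2$. Since $Y_{k+1}\preceq(1+\eta_k)Y_k$, Lemma 2.1(i) gives
$$F_{k+1}\preceq(1+\eta_k)F_k-\eta_k\mathcal F(0)\preceq\Big(1+\eta_k\frac{k+1}{k+2}\Big)F_k .$$
Also $Y_{k+1}\succeq(1-\eta_k^2)F_k$. Therefore
$$1-\eta_{k+1}\ge\frac{1-\eta_k^2}{1+\eta_k(k+1)/(k+2)} .$$
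This yields $\eta_1\le2/5$, and then $\eta_k\le4/(k+9)$ for all $k\ge1$. Indeed, with $u=k+9$, the induction step reduces to $(u+4)(u-7)\le u(u-3)$. Hence $\mu_k\le\frac12+4\ln(k+8)$, and (2.5) gives the result. □

**Example 5.1.** In [8, Example 5.3], $A=S^T$, $R=e_ne_n^T$ and $Q=I$. Here $\kappa=n$ and $N\le n$, so Theorem 5.2 bounds the delay by $O(\ln(n/\epsilon))$. This accounts for the slow growth of the delays, 6 and 11, reported there. Theorem 4.1 shows that the same matrix $A$ admits delays of order $n^{2/3}/\ln^2n$.

**Example 5.2.** Let $n=1$, $A=t$, $Q=1/t$ and $R=1$, and let $t\to\infty$. Then $X_1\sim t$, $X_2\sim X_\star\sim t^2$ and $\kappa\sim t^3$, so that $N(1/2)=2$. On the other hand, $Y_k\le p^k/(t+1)$ by (2.3), and hence $N_p(1/2)\ge\frac13\log_p\kappa-O(1)$. Thus some dependence on $\ln\kappa$ is unavoidable.

## 6. Concluding Remarks

For $Q\succ0$ and the starting matrices in (1.2) and (1.3), we have determined the worst-case delay caused by the Schulz step, up to logarithms of $n$, $\kappa$ and $1/\epsilon$. It grows like $N^{2/3}$. With $s$ Schulz steps per iteration the exponent is $2/(2^s+1)$, so no fixed number of inner steps makes the delay polylogarithmic on all problems.

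We have not determined the optimal powers of the logarithms. In particular, we do not know whether the dependence on $n$ can be removed from Theorem 3.2, as it can from Theorems 2.2 and 5.1. Singular matrices $Q$ and rounding errors are not covered by our analysis.

## References

[1] W.N. Anderson, Jr. and R.J. Duffin, Series and parallel addition of matrices, *J. Math. Anal. Appl.*, 26 (1969), pp. 576-594.

[2] T. Ando and F. Hiai, Log majorization and complementary Golden–Thompson type inequalities, *Linear Algebra Appl.*, 197/198 (1994), pp. 113-131.

[3] J.-B. Baillon and R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, *Lecture Notes in Pure and Appl. Math.*, 178 (1996), pp. 51-81.

[4] R. Bhatia, Matrix Analysis, Springer-Verlag, New York, 1997.

[5] P. Bougerol, Kalman filtering with random coefficients and contractions, *SIAM J. Control Optim.*, 31 (1993), pp. 942-959.

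[6] R.W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, *Linear Algebra Appl.*, 146 (1991), pp. 79-91.

[7] R. Cominetti, J.A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.*, 199 (2014), pp. 757-772.

[8] H. Dai and Z.-Z. Bai, On eigenvalue bounds and iteration methods for discrete algebraic Riccati equations, *J. Comput. Math.*, 29 (2011), pp. 341-366.

[9] C.-H. Guo and P. Lancaster, Iterative solution of two matrix equations, *Math. Comp.*, 68 (1999), pp. 1589-1603.

[10] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, 58 (1963), pp. 13-30.

[11] N. Komaroff, Iterative matrix bounds and computational solutions to the discrete algebraic Riccati equation, *IEEE Trans. Automat. Control*, 39 (1994), pp. 1676-1678.

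[12] H. Lee and Y. Lim, Invariant metrics, contractions and nonlinear matrix equations, *Nonlinearity*, 21 (2008), pp. 857-878.

[13] F. Poloni, Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction, arXiv:2005.08903, 2020.

[14] G. Schulz, Iterative Berechnung der reziproken Matrix, *Z. Angew. Math. Mech.*, 13 (1933), pp. 57-59.

[15] C.J. Thompson, Inequalities and partial orders on matrix spaces, *Indiana Univ. Math. J.*, 21 (1971), pp. 469-480.

[16] L. Wang and Y. Zhu, A new inversion-free iterative algorithm for the discrete algebraic Riccati equation, *IMA J. Math. Control Inform.*, 41 (2024).

[17] X.-Z. Zhan, Computing the extremal positive definite solutions of a matrix equation, *SIAM J. Sci. Comput.*, 17 (1996), pp. 1167-1174.
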